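# Adversarially Robust Linear Classification with Smooth Margins: Tight Time Exponents for Polyhedral Attacks under a Max-SAT Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a small-ball assumption on the margins, a global minimizer of a smoothed robust 0/1 loss is known to reach adversarial regret $\widetilde O(n^{-1/2})$ from $n$ samples in fixed dimension $d$. We ask how much time any learner of linear classifiers needs for this. We assume bounded features and margin distribution functions that are Hölder of order $s\ge1$ in every direction. The case $s=1$ is the small-ball assumption with a linear modulus.

For polyhedral attack norms, such as $\ell_\infty$ and $\ell_1$, we reach regret $r$ in time $r^{-\max(2,(d-1)/s)-\delta}$ for any $\delta>0$. We prove that this exponent is optimal unless Max-SAT with unbounded clause width has a randomized algorithm exponentially faster than exhaustive search. Under that hypothesis, the rate $n^{-1/2}$ is attainable in almost linear time exactly when $d\le 2s+1$. For Euclidean attacks and $d>2s+2$, the same hypothesis places the exponent between $(d-2)/s$ and $d/s$.

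## 1. Introduction

Convex margin losses are not calibrated for the adversarial risk of linear classifiers (Bao et al., 2020). Dohmatob (2024) obtained consistency with a non-convex loss, the robust 0/1 loss smoothed at a bandwidth $h_n\to0$. Under a small-ball assumption on the margins, its global minimizer has regret $\widetilde O(\sqrt{d/n})$. That paper presents the bandwidth as trading statistical accuracy against ease of optimization, and leaves global optimization open.

There is reason to hope that regularity makes the computation easy. The known hard instances in fixed dimension consist of nearly coincident points with opposite labels (Munteanu et al., 2026), and a bounded margin density rules out such data. We determine how much time regularity saves. Throughout, the dimension is fixed, the features are bounded, and the learner outputs a linear classifier.

– *Lower Bound.* Assume the Max-SAT hypothesis (Hypothesis 4.1). For polyhedral attacks and margins of smoothness $s\ge1$, no learner reaches regret $r$ in time $O(r^{-c})$ with $c<\max(2,(d-1)/s)$. This holds at every attack strength $\epsilon$. For $\epsilon>0$, it holds even if a known hyperplane separates the classes with margin $0.99\epsilon$. See Theorem 4.2, which also treats Euclidean attacks.

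– *Matching Estimator.* For polyhedral attacks, a surrogate that combines logarithmically many bandwidths attains this exponent with $O(r^{-2})$ samples. See Theorem 4.1.

Regret $r$ corresponds to the bandwidth $h\asymp r^{1/s}$. Up to arbitrarily small losses in the exponent, the optimal time for polyhedral attacks is therefore $n+h^{-(d-1)}$: one step per sample, and one per classifier distinguishable at bandwidth $h$. In particular, if the margin densities are only known to be bounded and $d\ge3$, the rate of Dohmatob (2024) costs time $n^{(d-1)/2}$, conditionally on the hypothesis.

## 2. Preliminaries and Problem Setting

### 2.1. Adversarial Risk and Adversarial Regret

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have law $P$, with $d\ge2$, and put $z:=yx$. Fix an attack norm $\|\cdot\|$ with dual $\|\cdot\|_\star$, and a strength $\epsilon\ge0$. Linear classifiers are indexed by $\mathbb S:=\{w:\|w\|_\star=1\}$. Their adversarial risk, robust accuracy and adversarial regret are

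$$E(w):=\mathbb P(w^\top z\le\epsilon),\qquad G(w):=1-E(w),\qquad R(w):=E(w)-\inf_{\mathbb S}E.$$

A norm is *polyhedral* if its unit ball is a polytope. When we specify only the law of $z$, the label $y$ is an independent uniform sign and $x=yz$.

### 2.2. Learners

A *learner* for a class $\mathcal P$ is a randomized algorithm that receives $r>0$ and draws independent samples from an unknown $P\in\mathcal P$. It returns a nonzero rational vector whose normalization has regret at most $r$ with probability at least $2/3$. Each draw takes at least one step. Samples are supplied with $\lceil\log^2(1/r)\rceil$ bits of accuracy, rounded arbitrarily. We take $\epsilon$, $s$ and the vertices of polyhedral balls to be rational.

### 2.3. Notations

We write $|\cdot|$ for the Euclidean norm, $\mathrm e(t):=\exp(2\pi\mathrm it)$, $\mathbb T:=\mathbb R/\mathbb Z$, and $\|t\|_{\mathbb T}$ for the distance from $t$ to $\mathbb Z$. The concentration function of $P$ is

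$$\mathrm{LCF}_P(h):=\sup_{|w|=1,\ t\in\mathbb R}\mathbb P(|w^\top z-t|\le h).$$

Implicit constants may depend on all fixed parameters, including $d$. The notation $\widetilde O$ hides polylogarithmic factors.

## 3. The Proposed Estimator

### 3.1. A Surrogate with Many Bandwidths

Fix $s\ge1$, $\delta>0$ and an integer $\kappa\ge1+3/\delta$. Let $Q$ be a piecewise polynomial of class $C^\kappa$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$, such that $\int t^jQ'(t)\,dt=0$ for all integers $1\le j<s$. One can take $Q'$ to be $(1-t^2)_+^\kappa$ times a suitable polynomial.

For small $r$, put $n:=\lceil r^{-2}\rceil$. Choose integers $j_0<j_1$ with $2^{j_0}\asymp\log^4(1/r)$ and $h:=2^{-j_1}\asymp r^{1/s}$. Define

$$\psi_{j_0}(t):=Q(2^{j_0}t),\qquad \psi_j(t):=Q(2^jt)-Q(2^{j-1}t)\quad(j_0<j\le j_1).$$

With $n_j:=\lceil2^{j_0-j}n\rceil$, our estimator approximately minimizes over $\mathbb S$ the function

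$$\widetilde E(w):=\sum_{j=j_0}^{j_1}\frac1{n_j}\sum_{i=1}^{n_j}\psi_j(w^\top z_i-\epsilon).\tag{1}$$

Its expectation telescopes to the smoothed risk $\mathbb E\,Q((w^\top z-\epsilon)/h)$. Level $j$ needs about $2^j$ Fourier modes per sample, but it uses only about $2^{-j}n$ samples.

### 3.2. Algorithm for Computing the Estimator

**Lemma 3.1.** *Let $p=d-1$ for a polyhedral norm and $p=d$ for the Euclidean norm. For data in a fixed ball, one can compute in time $\widetilde O(r^{-2-\delta}+r^{-p/s-p\delta})$ a point within distance $r^2$ of some $w\in\mathbb S$ with $\widetilde E(w)\le\min_{\mathbb S}\widetilde E+r$.*

*Proof.* Cover $\mathbb S$ by finitely many sets $w(\mathcal V)\subseteq\mathbb S$, with $w(\cdot)$ affine and $\mathcal V\subseteq[0,1]^p$ a fixed semialgebraic set. For a polyhedral norm these sets are the facets. For the Euclidean norm take $w(v)=2v-\mathbf 1$. We treat each set separately.

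*A short exponential sum.* For $v\in[0,1]^p$, the arguments in (1) lie in a fixed interval $[-T,T]$, with $T\ge2$. On this interval, $\psi_j$ agrees with a $4T$-periodic piecewise polynomial of class $C^\kappa$ whose $\kappa$-th derivative is $O(2^{j\kappa})$. Its $l$-th Fourier coefficient has a closed form and is $O(\min(1,(2^j/|l|)^\kappa))$.

Truncating at $|l|\le2^jr^{-\delta}$ causes an error $O(2^jr^{\delta(\kappa-1)})=O(r^2)$. Hence, up to $o(r)$, the function $\widetilde E(w(v))$ is a sum of

$$O\Big(\sum_jn_j2^jr^{-\delta}\Big)=\widetilde O(r^{-2-\delta})$$

exponentials $\mathrm e(\xi^\top v)$, with bounded coefficients and frequencies $\xi\in\mathbb R^p$.

*Evaluation on a grid.* Take a grid of mesh $1/M$, where $M\asymp r^{-\delta}/h$ is a multiple of $\kappa-1$. Split each frequency into its integer part and its fractional part $\xi'$. Expand $\mathrm e(\xi'^\top v)$ in powers of $v$ to degree $O(\log(1/r))$, so that the total error is $o(r)$. Each of the polylogarithmically many monomials multiplies a sum with integer frequencies, which one FFT evaluates on the grid. The cost is $\widetilde O(r^{-2-\delta}+M^p)$.

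*Minimization.* On each cube of side $(\kappa-1)/M$, interpolate the grid values by a polynomial of degree $\kappa-1$ in each variable. The derivatives of $\widetilde E$ of order $\kappa$ are $O(h^{-\kappa})$. The interpolation error is therefore $o(r)+O((Mh)^{-\kappa})=o(r)$.

First-order sentences over the reals of bounded size and degree are decidable in time polynomial in the bit length of their coefficients (Renegar, 1992). Bisection on the value and then on the coordinates thus minimizes each polynomial on its cube intersected with $\mathcal V$, to the required accuracy, in polylogarithmic time. Return the best point found. ∎

## 4. Statistical and Computational Analysis

### 4.1. Assumptions

**Assumption 4.1 (Smooth Margins).** *Write $s=k+\alpha\ge1$, with $k$ an integer and $\alpha\in(0,1]$. We have $|z|\le b$ almost surely. For every $|w|=1$, the function $F_w(t):=\mathbb P(w^\top z\le t)$ has derivatives of orders $1,\dots,k$ bounded by $b$, and $F_w^{(k)}$ is $\alpha$-Hölder with constant $b$.*

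Let $\mathcal P_s(b)$ be the class of such laws. They all have margin densities bounded by $b$, so they satisfy the small-ball assumption of Dohmatob (2024) with a linear modulus. For $s=1$, this and bounded features are the only requirements.

**Hypothesis 4.1 (Max-SAT).** *Consider deciding whether some assignment satisfies at least $m_*$ clauses of a CNF formula with $N$ variables and $m$ clauses of arbitrary width. For no $\delta>0$ does a bounded-error randomized algorithm do so in time $2^{(1-\delta)N}(m+N)^{O(1)}$.*

This hypothesis follows from the corresponding one for CNF-SAT. Allowing arbitrary width matters; see Section 5.2.

### 4.2. Upper Bound

**Theorem 4.1.** *Fix $d\ge2$, $s\ge1$, $\epsilon\ge0$, $b>0$ and $\delta>0$. There is a learner for $\mathcal P_s(b)$ that uses $O(r^{-2})$ samples and runs in time*

$$O\big(r^{-\max(2,\,p/s)-\delta}\big),$$

*where $p=d-1$ for polyhedral attacks and $p=d$ for Euclidean attacks.*

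The proof is in Appendix A.

### 4.3. Optimality

The following is our main result. It is proved in Appendices B–D.

**Theorem 4.2.** *Fix $d\ge2$, $s\ge1$, $\epsilon\ge0$ and the attack norm. There is a constant $b$ such that the following hold under Hypothesis 4.1.*

*(a) If the norm is polyhedral, no learner for $\mathcal P_s(b)$ runs in time $O(r^{-c})$ with*

$$c<\max\Big(2,\frac{d-1}{s}\Big).$$

*For $\epsilon>0$, this remains true under the promise that a fixed, known $w^0\in\mathbb S$ satisfies $y\,x^\top w^0\ge0.99\epsilon$ almost surely.*

*(b) If the norm is Euclidean, $\epsilon>0$ and $d>2s+2$, no learner for $\mathcal P_s(b)$ runs in time $O(r^{-c})$ with $c<(d-2)/s$.*

Under the promise in (a), the labels are noiseless and $w^0$ has zero risk at every strength below $0.99\epsilon$. The difficulty is then entirely due to the attacker.

At $\epsilon=0$ the norm is irrelevant. Part (a) therefore applies, for *every* norm, to procedures whose guarantee is uniform over $\epsilon\ge0$, like that of Dohmatob (2024, Theorem 4.2).

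Say that a task takes *almost linear time* if it can be done in time $O(n^{1+\delta})$ for every $\delta>0$.

**Corollary 4.1.** *Assume Hypothesis 4.1, a polyhedral norm, and $b$ large enough. The largest $\tau$ for which regret $O(n^{-\tau})$ on $\mathcal P_s(b)$ is attainable from $n$ samples in almost linear time is*

$$\tau=\min\Big(\frac12,\frac s{d-1}\Big).$$

*In particular, regret $\widetilde O(n^{-1/2})$ is attainable in almost linear time if and only if $d\le2s+1$.*

*Proof.* Apply Theorems 4.1 and 4.2(a) with $r\asymp n^{-\tau}$. ∎

### 4.4. Idea of the Construction

At resolution $h$ there are about $h^{-(d-1)}$ classifiers, and we want nearly that many Boolean assignments. To survive smoothing, the instance must also put mass at most about $h$ in *every* slab of width $h$.

We spread the data over a random generalized arithmetic progression of large constant rank. No direction nearly annihilates many independent combinations of its generators, which gives the slab bound. The Fourier transform of the progression is nevertheless large at about $h^{-(d-1)}$ frequencies. Each such frequency is hashed to an assignment, and a signed convolution multiplies the transform there by that assignment's score. Fourier inversion then expresses the accuracy of $w$ as an integral along the ray through $w$. The main step is to find a ray that meets a good assignment and almost nothing else.

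## 5. Related Work

### 5.1. Half-Spaces in Fixed Dimension

For affine half-spaces with $p\ge2$ degrees of freedom and no attacker, Matheny & Phillips (2021) reach additive error $r$ in time $\widetilde O(r^{-p})$. Theorem 4.1 improves this exponent when $s>1$ and $p>2$.

Munteanu et al. (2026) give the closest lower bounds. They obtain exponent $p$ from the affine degeneracy conjecture and $\lceil(p+1)/2\rceil$ from the $k$-SUM conjecture. They report that the latter was found independently by Pinto, Palit and Raskhodnikova. Their instances are finite point sets, which have no margin density and lie outside every $\mathcal P_s(b)$. Diakonikolas et al. (2020) study the running time of robust learning in a different regime, with growing dimension and a relaxed attack radius.

### 5.2. The Hypothesis

Several fine-grained hypotheses were refuted in 2026. They include 3SUM (Alman & Vassilevska Williams, 2026) and the fixed-width exponential time hypotheses. The unbounded-width CNF-SAT hypothesis (Cygan et al., 2016) is reported to remain open (MIT Hardness Group et al., 2026; Kundu et al., 2026), and its randomized form implies Hypothesis 4.1. Our reduction is unconditional: a learner violating Theorem 4.2 would yield the corresponding Max-SAT algorithm.

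### 5.3. Techniques

Higher-order smoothing of the 0/1 loss goes back to Horowitz (1992). Using fewer samples at finer scales is the multilevel idea found in Giles (2008) and Matheny & Phillips (2021). Evaluating non-uniform Fourier sums by Taylor expansion follows Anderson & Dahleh (1996).

In the lower bound, the width reduction is that of Schuler (2005). The duality between progressions and Bohr sets is classical (Tao & Vu, 2006). Hiding a direction behind a nearly periodic marginal is familiar from continuous LWE and its use against half-space learning in high dimension (Bruna et al., 2021; Tiegel, 2023).

## 6. Conclusion

For polyhedral attacks, bounded features and fixed dimension, margin smoothness $s$ gives the time exponent $\max(2,(d-1)/s)$, conditionally on Hypothesis 4.1. A bounded margin density alone gives no polynomial saving over enumerating classifiers at resolution $r$.

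**Curved Norms.** For Euclidean attacks at a fixed positive strength, our bounds differ by $2/s$. The exact exponent remains open.

**Other Models.** Our lower bounds do not cover learners that output non-linear classifiers, or classes in which the $d$-dimensional density is itself uniformly bounded.

---

# Supplementary Material

## A. The Upper Bound: Proof of Theorem 4.1

We show that $\sup_{\mathbb S}|\widetilde E-E|=O(r)$ with probability at least $2/3$.

**Bias.** If $F$ is the distribution function of $w^\top z$, then

$$\mathbb E\,\widetilde E(w)=-\int F(\epsilon+ht)\,Q'(t)\,dt.$$

Since $|w|\asymp1$ on $\mathbb S$, Taylor's formula and the vanishing moments show that this equals $E(w)+O(h^s)=E(w)+O(r)$.

**The coarsest level.** The function $z\mapsto\psi_{j_0}(w^\top z-\epsilon)$ is a signed mixture of half-space indicators, of total weight $\|Q'\|_1$. The expected uniform deviation of the empirical measure over half-spaces is $O(\sqrt{d/n})$ (van der Vaart & Wellner, 1996, Sections 2.6 and 2.14). This level therefore deviates uniformly by $O(r)$ with probability at least $0.9$.

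**The other levels.** For $j>j_0$, the function $\psi_j$ is bounded and supported in $[-2^{1-j},2^{1-j}]$. Its summands thus have variance $O(2^{-j})$. For fixed $w\in\mathbb S$, Bernstein's inequality bounds the deviation of level $j$ by

$$O\left(\sqrt{\frac{\log(1/r)}{2^{j_0}n}}+\frac{\log(1/r)}{2^{j_0}nh}\right)=O\big(r\log^{-3/2}(1/r)\big),$$

except with probability $r^{3d}$. Here we used $h\gtrsim r$. Take a union bound over the $O(\log(1/r))$ levels and an $r^2$-net of $\mathbb S$. Level $j$ is $O(2^j)$-Lipschitz in $w$, so passing from the net to $\mathbb S$ costs $O(r^2/h)=O(r)$ in total.

Rounding the samples changes $\widetilde E$ by $o(r)$. The risk $E$ is Lipschitz on $\mathbb S$, because the features and margin densities are bounded. The output of Lemma 3.1 therefore has regret $O(r)$. Rescaling $r$ and $\delta$ completes the proof. ∎

## B. From Formulas to Trigonometric Polynomials

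Call a Max-SAT instance *positive* if some assignment satisfies at least $m_*$ clauses, and *negative* otherwise. We may assume $1\le m_*\le m$. Call the instance *$\gamma$-narrow* if $m\le2^{\gamma N}$ and every clause has at most $\gamma N$ literals.

**Lemma B.1.** *For each fixed $\gamma\in(0,1)$, Hypothesis 4.1 is equivalent to its restriction to $\gamma$-narrow instances.*

*Proof.* If $m>2^{\gamma N}$, exhaustive search is polynomial in $m+N$. Otherwise, remove tautologies and repeated literals, adjusting $m_*$. While some clause has more than $\lfloor\gamma N\rfloor$ literals, branch in two ways:

1. Keep only its first $\lfloor\gamma N\rfloor$ literals.
2. Set those literals to false and simplify, retaining the assigned variables as dummies.

The original instance is positive exactly when one of the branches is. A path has at most $m$ steps of the first kind and $O(1/\gamma)$ of the second. There are thus $(m+N)^{O(1)}$ leaves, all narrow. Solve each leaf, amplifying the success probability by repetition. ∎

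**Lemma B.2.** *Fix an integer $\lambda\ge2$, and put $\Lambda:=2^\lambda$ and $B:=\lceil N/\lambda\rceil$. Every $\gamma$-narrow instance has an associated real function on $\mathbb T^B$,*

$$f(\theta)=\sum_\iota c_\iota\,\mathrm e(\alpha_\iota^\top\theta),\qquad\alpha_\iota\in\mathbb Z^B,$$

*where the sum is finite and frequencies may repeat, with the following properties.*

1. *We have $|f|\le m+1$, $\ \|\alpha_\iota\|_1\le16\Lambda mN^2$, and $A:=\sum_\iota|c_\iota|\le m+1+m\Lambda^{\gamma N}$.*
2. *If the instance is negative, then $f<0$ everywhere.*
3. *If it is positive, there is $\theta^*$ such that $f(\theta)\ge1/4$ whenever $\max_i\|\theta_i-\theta_i^*\|_{\mathbb T}\le1/(4\Lambda)$.*
4. *An index $\iota$ can be sampled with probability $|c_\iota|/A$ in time polynomial in $m$, $N$ and the number of bits of accuracy.*

*Proof.* Split the variables into $B$ blocks of $\lambda$ bits, padding the last block. Divide $\mathbb T$ into $\Lambda$ equal arcs, labelled by the assignments of a block. Put $M:=16\Lambda mN$.

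Given $\theta$, perturb each coordinate independently by the sum of two independent variables. The first is uniform on $[-1/(8\Lambda),1/(8\Lambda)]$. The second has the Fejér density $M^{-1}(\sin\pi Mt/\sin\pi t)^2$. Read off an assignment from the arcs reached. Let $f(\theta)$ be the expected number of satisfied clauses, minus $m_*-1/2$. Property 2 and the bound $|f|\le m+1$ are immediate.

The Fejér density is at most $1/(4Mt^2)$ on $[-1/2,1/2]$. Its mass outside $[-1/(8\Lambda),1/(8\Lambda)]$ is therefore at most $4\Lambda/M$. Let $\theta^*$ consist of the arc midpoints of an optimal assignment. On the stated neighbourhood, $f\ge1/2-4mB\Lambda/M\ge1/4$. This is property 3.

The probability of landing in a given union of arcs is a trigonometric polynomial in $\theta_i$ of degree less than $M$. By Cauchy–Schwarz and Parseval, the $\ell_1$-norm of its coefficients is at most the product of the $L^2$-norms of the indicator and the uniform density. This product is at most $2\sqrt\Lambda\le\Lambda$.

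The probability of falsifying a clause is a product of at most $\gamma N$ such polynomials, in distinct variables. Expanding each clause separately gives property 1. To sample a term, choose the constant term or a clause according to its total weight. Then choose one frequency per factor, independently, from tables of size $O(M)$. This gives property 4. ∎

## C. An Anti-Concentrated Encoding

Fix $d\ge3$, $D\in\{d-1,d-2\}$, and a multiple $u\ge16d$ of $d$. Define the constants

$$\rho:=u^2/d,\qquad J:=\rho+5,\qquad\lambda:=4d\rho,\qquad\gamma:=1/(4\lambda d\rho).$$

For a $\gamma$-narrow instance, put

$$L:=\big\lceil2^{N/(D\rho-4u)}\big\rceil,\qquad W:=L^\rho,\qquad K:=L^{\rho+2},\qquad\Delta:=L^{-\rho-5}.\tag{2}$$

All asymptotics now refer to $N\to\infty$. Since $L\ge2^{N/(d\rho)}$, the quantities in Lemma B.2 satisfy, for large $N$,

$$m\le L^{1/4},\qquad A\le L,\qquad\|\alpha_\iota\|_1\le L,\qquad4^B\le L.\tag{3}$$

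**Candidate directions.** Fix $w^0\in\mathbb Q^d$ with $w^0_1\ne0$. Let $\Xi$ be the set of vectors with coprime coordinates in $\lfloor Kw^0\rfloor+\{0,\dots,W-1\}^d$. A prime $q$ divides at most $(W/q+1)^d$ vectors of this cube, and only primes $q=O(K)$ occur. The number of excluded vectors is thus at most

$$W^d\sum_qq^{-d}+O(W^{d-1}\log K+K)\le W^d/2.$$

Hence $|\Xi|\ge W^d/2$. The directions of these vectors converge uniformly to that of $w^0$. Distinct members are linearly independent, because they are primitive and lie in a common open half-space.

**The distribution.** Draw *generators* $g_1,\dots,g_J,g'_1,\dots,g'_B$ independently and uniformly from $[0,1]^d$, and keep them fixed. For each sample, draw independently:

- integers $l_j,l'_j$ uniform on $\{0,\dots,L-1\}$, for $j\le J$;
- an index $\iota$ with probability $|c_\iota|/A$;
- a standard Gaussian vector $Z\in\mathbb R^d$.

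Set

$$Y:=\sum_{j=1}^J(l_j-l'_j)g_j+\sum_{i=1}^B\alpha_{\iota,i}\,g'_i+\frac ZW,\qquad\Theta:=\arg c_\iota-\frac{2\pi K}{W}Z^\top w^0.$$

Let $S\in\{\pm1\}$ have conditional mean $-\sin\Theta$. Finally, let $\zeta$ be $SY/L^2$ conditioned on $|Z|\le W$. By (3), $|\zeta|=O(1/L)$.

**Proposition C.1.** *Let $\Xi'\subseteq\Xi$ be chosen independently of the generators, with $|\Xi'|\ge2^NL^{\rho+7}$. With probability $1-o(1)$ over the generators, the following hold.*

1. *For every $|w|=1$, the density of $w^\top\zeta$ is at most $L^{3u}$.*
2. *If the instance is negative, then $\mathbb P(w^\top\zeta>0)\le1/2+o(\Delta)$, uniformly over $w\ne0$ with $w^\top w^0\ge0$.*
3. *If it is positive, then $\mathbb P(\xi^\top\zeta>0)\ge1/2+\Delta$ for some $\xi\in\Xi'$.*

*Proof.* Conditioning on $|Z|\le W$ changes probabilities by $e^{-\Omega(W^2)}$ and at most doubles densities. We may therefore work with $SY$.

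**Step 1: Margin densities.** Put $\rho':=\rho-u$ and $X(w):=(w^\top g_j)_{j\le\rho'}$. For fixed $|w|=1$, these coordinates are independent, with densities at most $\sqrt d$.

An integer $u\times\rho'$ matrix $\mathbf M$ of rank $u$ has a $u\times u$ minor of modulus at least $1$. Conditioning on the coordinates outside that minor gives

$$\mathbb P\big(\|\mathbf MX(w)\|_\infty\le2/W\big)\le(4\sqrt d/W)^u.$$

Take a union bound over the at most $(2L)^{u\rho'}$ such matrices with entries in $(-L,L)$, and over a net of the unit sphere of mesh $1/(\rho\sqrt d\,LW)$. The total probability is

$$O\big(L^{(\rho+1)(d-1)-u^2}\big)=O(L^{d-1-\rho})=o(1).$$

Moving $w$ to its nearest net point changes each coordinate of $\mathbf MX(w)$ by at most $1/W$. So, outside the exceptional event, the following holds for *every* unit $w$: the integer vectors $l\in(-L,L)^{\rho'}$ with $|l^\top X(w)|\le1/W$ span a space of dimension less than $u$.

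Consequently, the tuples $l\in\{0,\dots,L-1\}^{\rho'}$ for which $l^\top X(w)$ lies in a given interval of length $1/W$ belong to an affine space of dimension less than $u$. Such a space projects injectively onto fewer than $u$ coordinates, so there are at most $L^u$ of these tuples. The interval therefore has probability at most $L^{u-\rho'}=L^{2u}/W$.

After adding $w^\top Z/W$, the density is $O(L^{2u})$. The remaining summands of $w^\top Y$ are independent and cannot increase this bound. Since $SY\in\{Y,-Y\}$, the sign at most doubles it. Rescaling by $L^{-2}$ proves assertion 1.

**Step 2: An integral along a ray.** Define

$$\phi(t):=\Big|\frac1L\sum_{l=0}^{L-1}\mathrm e(lt)\Big|^2,\qquad\Gamma(\xi):=\prod_{j=1}^J\phi(\xi^\top g_j),\qquad\chi(\xi):=e^{-2\pi^2|\xi-Kw^0|^2/W^2}.$$

Independence gives, for all $\xi\in\mathbb R^d$,

$$H(\xi):=\mathbb E\big[e^{\mathrm i\Theta}\mathrm e(\xi^\top Y)\big]=\frac1A\,\chi(\xi)\,\Gamma(\xi)\,f(\xi^\top g'_1,\dots,\xi^\top g'_B).$$

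In particular, $H$ is real and $|H|\le\chi$. The identity $-2\sin\Theta\sin t=\cos(\Theta+t)-\cos(\Theta-t)$ yields

$$\mathbb E\sin(2\pi S\xi^\top Y)=\tfrac12\big(H(\xi)-H(-\xi)\big).$$

Let $|w|=1$ and $w^\top w^0\ge0$. Since $Sw^\top Y$ has no atom, Dirichlet's integral gives

$$\mathbb P(Sw^\top Y>0)=\frac12+\frac1\pi\int_0^\infty\mathbb E\sin(2\pi tSw^\top Y)\,\frac{dt}t.$$

The range $t\le K^{-3}$ contributes $O(K^{-3}\mathbb E|Y|)=O(K^{-2})$. Moreover, $\chi(-tw)\le e^{-\Omega(L^4)}e^{-t^2/W^2}$. Hence

$$\mathbb P(Sw^\top Y>0)=\frac12+\frac1{2\pi}\int_{K^{-3}}^\infty H(tw)\,\frac{dt}t+O(K^{-2}).\tag{4}$$

For a negative instance $H\le0$, and assertion 2 follows.

**Step 3: Finding an isolated frequency.** Suppose that the instance is positive. For $\xi\in\Xi'$, let $\mathcal A_\xi$ be the event

$$\|\xi^\top g_j\|_{\mathbb T}\le\frac1{8L}\quad(j\le J),\qquad\|\xi^\top g'_i-\theta_i^*\|_{\mathbb T}\le\frac1{8\Lambda}\quad(i\le B).$$

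For linearly independent integer vectors $\xi,\xi'$ and $g$ uniform on $[0,1]^d$, the pair $(\xi^\top g,\xi'^\top g)$ is uniform on $\mathbb T^2$. Indeed, all its nontrivial characters have mean zero. The events $\mathcal A_\xi$ are thus pairwise independent, each of probability

$$(4L)^{-J}(4\Lambda)^{-B}\gtrsim2^{-N}L^{-\rho-6}.$$

The expected number $\mu$ of events that occur satisfies $\mu\gtrsim L$. By Chebyshev's inequality, at least $\mu/2$ occur with probability $1-o(1)$.

To control the rest of the ray, put

$$x_1:=\frac1{8\Lambda\|\xi\|_1},\qquad T_\xi:=\int_{x_1\le|x|\le1/(2L)}\Gamma((1+x)\xi)\,dx.$$

Write the first coordinate of $g_j$ as $(I+U)/|\xi_1|$, where $I$ is uniform on $\{0,\dots,|\xi_1|-1\}$ and $U$ is independent and uniform on $[0,1)$. The value of $\xi^\top g_j$ modulo $1$ does not depend on $I$. So $I$ stays uniform and independent of the other variables after conditioning on $\mathcal A_\xi$. Modulo $1$, the quantity $(1+x)\xi^\top g_j$ equals $\pm xI$ plus a term not involving $I$.

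The Fourier coefficients of $\phi$ lie in $[0,1/L]$ and vanish for $|l|\ge L$. Averaging over $I$ and summing the geometric series, we get for $x_1\le|x|\le1/(2L)$

$$\mathbb E\big[\phi((1+x)\xi^\top g_j)\mid\mathcal A_\xi\big]\le\frac1L\Big(1+\sum_{l=1}^{L-1}\frac1{l\,|x|\,|\xi_1|}\Big)=O\Big(\frac{\log L}L\Big).$$

The last step uses $|\xi_1|\asymp\|\xi\|_1\asymp K$. The generators remain independent given $\mathcal A_\xi$, so

$$\mathbb E[T_\xi\mid\mathcal A_\xi]=O\big(L^{-J-1}\log^JL\big)=O(L^{-J}).$$

By Markov's inequality, the expected number of $\xi$ for which $\mathcal A_\xi$ holds and $T_\xi>L^{1-J}$ is $O(\mu/L)$. With probability $1-o(1)$, this number is less than $\mu/2$. Some $\xi\in\Xi'$ then satisfies both $\mathcal A_\xi$ and

$$T_\xi\le L^{1-J}=\frac1{KL^2}.$$

**Step 4: Evaluating the integral.** For this $\xi$, take $w=\xi/|\xi|$ in (4) and substitute $t=(1+x)|\xi|$, so that $dt/t=dx/(1+x)$.

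- For $|x|\le x_1$, Lemma B.2 gives $f\ge1/4$, so the integrand is nonnegative. On the subinterval $|x|\le1/(8L\|\xi\|_1)$, every argument of $\phi$ is within $1/(4L)$ of an integer. There $\Gamma\ge2^{-J}$ and $\chi\gtrsim1$. This range contributes $\Omega(1/(AKL))$.
- The range $x_1\le|x|\le1/(2L)$ contributes at most $2(m+1)T_\xi/A=o(1/(AKL))$ in modulus, by (3).
- For $|x|>1/(2L)$, we have $\chi((1+x)\xi)\le e^{-\Omega(x^2L^4)}$. This part of (4) contributes $O(K^{-2})$.

Since $A\le L$, we obtain $\mathbb P(S\xi^\top Y>0)\ge1/2+\Omega(L^{-\rho-4})$. This proves assertion 3. ∎

## D. The Lower Bound: Proof of Theorem 4.2

Let $V$ have density proportional to $(1-|v|^2)_+^{\lceil s\rceil+2}$ on $\mathbb R^d$. Given $w^0\in\mathbb S$, let the *anchor* $P_{\rm anc}$ be the law of $Tw^0+V$, for a large constant $T$. It has smooth margins. Its robust accuracy is $1$ for all $w\in\mathbb S$ near $w^0$, and at most $1/2$ whenever $w^\top w^0\le0$.

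In Sections D.1 and D.2 we take

$$h:=L^{-\rho-4u}$$

and construct a boundedly supported law $P_0$, together with computable numbers $G_0$ and $\Delta_0\ge h$. With probability $1-o(1)$, they have three properties.

- **(P1)** $\mathrm{LCF}_{P_0}(h)=o(\Delta_0)$.
- **(P2)** For a negative instance, $\sup_{\mathbb S}G\le G_0+o(\Delta_0)$.
- **(P3)** For a positive instance, $G(w)\ge G_0+\Delta_0-o(\Delta_0)$ for some $w=w^0+o(1)$ in $\mathbb S$.

### D.1. Polyhedral Attacks

Take $D=d-1$ and $\Xi'=\Xi$, which is large enough by (2). Choose a rational $w^0$, with $w^0_1\ne0$, in the relative interior of a facet of the dual ball. The corresponding vertex $a$ of the attack ball satisfies $a^\top w\le1$ on $\mathbb S$, with equality near $w^0$. Put

$$P_0:=\tfrac23P_{\rm anc}+\tfrac13\,\mathrm{law}(\epsilon a+\zeta),\qquad G_0:=\tfrac56,\qquad\Delta_0:=\tfrac13\Delta.$$

Then

$$G(w)\le\tfrac23+\tfrac13\,\mathbb P(w^\top\zeta>0),\quad\text{with equality near }w^0.\tag{5}$$

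Also $G(w)\le2/3$ if $w^\top w^0<0$. Proposition C.1 now gives (P2) and (P3). It also gives $\mathrm{LCF}_{P_0}(h)=O(L^{3u}h)=o(\Delta)$, which is (P1).

### D.2. Euclidean Attacks

Rescale so that $\epsilon=1$. Take $D=d-2$ and $w^0=(3/5,4/5,0,\dots,0)$. The sphere has no facet, so we confine the optimum to a section $w_1=t_0$.

**Choosing the section.** Divide $[0,1]$ into intervals of length $\beta:=L^{-\rho-3u-7}$, and group the vectors of $\Xi$ by the interval containing $\xi_1/|\xi|$. Sample a uniform member of $\Xi$ by rejection. Let $[t_0,t_0+\beta)$ be its interval and $\Xi'$ its group. Then $t_0=3/5+o(1)$.

Groups of size less than $\beta|\Xi|/L$ contain at most a $1/L$ fraction of $\Xi$. Hence, with probability $1-o(1)$,

$$|\Xi'|\ge\tfrac12L^{(d-1)\rho-3u-8}\ge2^NL^{\rho+7}.$$

**Confining the optimum.** Put $z^0:=e_1/t_0$ and $t:=w_1$. Let $U$ be uniform on the unit ball, and let $\vartheta$ be independent and uniform on $[0,1]$. Consider two laws, whose accuracies depend only on $t$.

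The first is the law of $z^0+\vartheta(z^0+U)$. Its accuracy is $1$ for $t\ge t_0$. For $t<t_0$, the margin is at most $t/t_0+2\vartheta$, so the accuracy is at most $1-(t_0-t)/2$. Given $\vartheta$, its margin densities are $O(1/\vartheta)$. Its concentration function at $h$ is therefore $O(h\log(1/h))$.

The second is the law of $-e_1+3U$, which has bounded margin densities. Its accuracy is $\mathbb P(3U_1>1+t)$, whose derivative lies between two negative constants on $[-1,1]$.

Mix these laws, with a small enough constant weight on the second, to obtain $P_{\rm pin}$. For some constants $c_1,c_2>0$, its accuracy satisfies

$$G_{\rm pin}(t)\le G_{\rm pin}(t_0)-c_1|t-t_0|\quad\text{for all }t,$$

$$G_{\rm pin}(t)\ge G_{\rm pin}(t_0)-c_2(t-t_0)\quad\text{for }t\ge t_0.$$

**The instance.** With $\omega_0:=L^{-3u-1}$, put

$$P_0:=\frac{1-\omega_0}2(P_{\rm anc}+P_{\rm pin})+\omega_0\,\mathrm{law}(z^0+\zeta),$$

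$$G_0:=\frac{1-\omega_0}2\big(1+G_{\rm pin}(t_0)\big)+\frac{\omega_0}2,\qquad\Delta_0:=\omega_0\Delta.$$

Property (P1) holds because $\mathrm{LCF}_{P_0}(h)=O(h\log(1/h))$.

The last component has accuracy $\mathbb P(w^\top\zeta>1-t/t_0)$. This exceeds $\mathbb P(w^\top\zeta>0)$ by at most $2L^{3u}|t-t_0|$. After weighting, the gain is at most $2|t-t_0|/L$, which the loss in $G_{\rm pin}$ outweighs. If $w^\top w^0<0$, the anchor alone loses a constant. Together with Proposition C.1, this proves (P2).

For $w=\xi/|\xi|$ with $\xi$ as in Proposition C.1, we have $0\le t-t_0\le\beta=o(\Delta_0)$. This proves (P3).

### D.3. Smoothing and the Reduction

Let $P_1$ be the law of $z+hV$, where $z\sim P_0$ is independent of $V$. Every accuracy changes by at most $\mathrm{LCF}_{P_0}(h)=o(\Delta_0)$.

Let $\varphi$ be the common density of the one-dimensional marginals of $V$, which is supported in $[-1,1]$. For $|w|=1$ and $1\le j\le k+1$, the margin distribution function under $P_1$ satisfies

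$$|F_w^{(j)}(t)|=h^{-j}\,\Big|\mathbb E_{P_0}\,\varphi^{(j-1)}\Big(\frac{t-w^\top z}h\Big)\Big|=O\big(h^{-j}\,\mathrm{LCF}_{P_0}(h)\big).$$

It follows that all the derivative bounds and the Hölder constant in Assumption 4.1 are $o(\Delta_0h^{-s})$. For $s=1$ this is the case $j=1$. For $s>1$, interpolate between $j=k$ and $j=k+1$. Now set

$$P:=(1-\omega)P_{\rm anc}+\omega P_1,\qquad\omega:=h^s/\Delta_0\le1.$$

For large $N$, we have $P\in\mathcal P_s(b)$ with $b$ independent of $u$. In the polyhedral case with $\epsilon>0$, we also have $z^\top w^0\ge\epsilon-o(1)$ almost surely, so the separation promise holds.

Put $G_1:=1-\omega+\omega G_0$. By (P2) and (P3), the optimal accuracy under $P$ is at most $G_1+o(h^s)$ for a negative instance. It is at least $G_1+h^s-o(h^s)$ for a positive one.

Suppose that $D/s>2$ and that a learner runs in time $O(r^{-c})$ with $c<D/s$. We may assume $c\ge2$. Since $u/\rho=d/u$, we can fix $u$ so large that

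$$\frac{sc\,(\rho+4u)}{D\rho-4u}<1.\tag{6}$$

Run the learner on $P$ with $r=h^s/4$, stopping it at its time bound. Estimate the accuracy of its output to within $h^s/8$, with confidence $0.99$, using $O(r^{-2})$ fresh samples. Answer "positive" if the estimate exceeds $G_1+h^s/2$. For large $N$, the answer is correct with probability at least $0.6$.

Each sample costs $(m+N)^{O(1)}$ time, by Lemma B.2. Finite precision causes no difficulty. Compute the continuous variables and the probabilities of all discrete choices to $N^3$ bits. Except with probability $2^{-\Omega(N^2)}$ per sample, the discrete choices agree with those of the exact sampler, and the result is an admissible rounding of an exact sample.

By (2) and (6), the total time is

$$L^{sc(\rho+4u)}(m+N)^{O(1)}\le2^{(1-\delta)N}(m+N)^{O(1)}$$

for some $\delta>0$. By Lemma B.1, this contradicts Hypothesis 4.1. We have proved part (b), and part (a) when $(d-1)/s>2$.

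### D.4. The Exponent Two

It remains to exclude $c<2$ in part (a), which needs no hypothesis. Use $w^0$ and $a$ from Section D.1. Choose a unit vector $v^0\perp w^0$, and choose $w^\pm\in\mathbb S$ near $w^0$ with $\pm(w^\pm)^\top v^0>0$.

Put $Y_0:=\nu(v^0+\nu V)$. Take the constant $\nu>0$ so small that $\pm(w^\pm)^\top Y_0>0$ surely and, if $\epsilon>0$, that $|Y_0^\top w^0|\le0.01\epsilon$. Let $S_\pm$ be signs independent of $Y_0$, with means $\pm7r$. Define

$$P_\pm:=\tfrac23P_{\rm anc}+\tfrac13\,\mathrm{law}(\epsilon a+S_\pm Y_0).$$

After enlarging $b$ if necessary, both laws lie in $\mathcal P_s(b)$. They satisfy the promise when $\epsilon>0$.

As in (5), their accuracies obey $G_+(w)+G_-(w)\le5/3$ for all $w\in\mathbb S$, whereas $G_\pm(w^\pm)=5/6+7r/6$. No classifier therefore has regret at most $r$ under both laws, and a learner must distinguish them. Their Kullback–Leibler divergence is at most that between $S_+$ and $S_-$, which is $O(r^2)$. Pinsker's inequality shows that $\Omega(r^{-2})$ samples, and hence $\Omega(r^{-2})$ steps, are necessary. ∎
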